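# Is There a Shorter Proof That Nash Equilibrium Approximators Are Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Duan et al. [2021] that Nash equilibrium (NE) approximators are agnostic Probably Approximately Correct (PAC) learnable, and gives it a simpler proof. First, we observe that the Nash approximation loss is a maximum of expectations of functions bounded by one, which makes it 1-Lipschitz. We then obtain learnability from a single application of Markov's inequality, without a uniform convergence theorem or Hoeffding's inequality. The proof keeps the full generality of the theorem and needs less than half of its stated sample size.

## 1 Introduction

A Nash equilibrium (NE) [Nash, 1950] is a strategy profile from which no player gains by deviating alone. Computing one is PPAD-complete [Daskalakis et al., 2009, Chen et al., 2009]. When many related games have to be solved, it is therefore attractive to train a function that reads a game and predicts an approximate equilibrium [Marris et al., 2022].

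Duan et al. [2021] gave this approach a statistical foundation. Their main result, Theorem 5.12, concerns a class $\mathcal H$ of such functions with covering numbers $\mathcal N_{\infty,1}(\mathcal H,r)$. It states that empirical risk minimization (ERM) comes within $\epsilon$ of the best expected loss in $\mathcal H$, with probability at least $1-\delta$, once the number of training games satisfies

$$
m\ \ge\ \frac{18}{\epsilon^2}\Big(\ln\frac2\delta+\ln\mathcal N_{\infty,1}\big(\mathcal H,\tfrac\epsilon6\big)\Big). \tag{1}
$$

Their proof has four stages. It shows that expected utilities are Lipschitz, deduces that the loss is 2-Lipschitz, proves two-sided uniform convergence by Hoeffding's inequality, and converts uniform convergence into a guarantee for ERM.

In this paper, we prove the theorem in two short steps. In the first, we subtract the two utilities that define a deviation gain *before* taking expectations. The difference lies in $[-1,1]$, so the loss is 1-Lipschitz. In the second, we cover only the approximators that ERM must avoid, and attach an exponential weight to each representative. The total weight has a small mean, yet it is much larger than that mean whenever ERM fails. Markov's inequality ends the proof. The resulting sample size has $9$ in place of $18$ and $\ln(1/\delta)$ in place of $\ln(2/\delta)$.

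Section 2 reviews earlier work and credits the ideas we use. Sections 3 and 4 fix the notation for games and for learning. Section 5 states the results, and Section 6 concludes. The entire proof of the main theorem consists of Appendices A.1 and A.3.

## 2 Related Work

**Learnability of equilibrium approximators.** The closest work is Duan et al. [2021], to whom the model and the theorem are due. Duan et al. [2023] extend the analysis to correlated and coarse correlated equilibria, and Goktas et al. [2023] treat pseudo-games. All three prove uniform convergence over a cover, following the textbook route [Shalev-Shwartz and Ben-David, 2014]. We know of no earlier proof of this theorem by another route.

**Continuity in mixed strategies.** Changing the players' strategies one at a time is a standard device. Goldberg and Marmolejo-Cossío [2018] show that the utility of a pure action and the best-response value are 1-Lipschitz in $\ell_1$. Duan et al. [2021] treat the two utilities in a deviation gain separately and get the constant $2$. We apply the same device once, to the gain itself.

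**Direct analyses of ERM.** Ruling out bad hypotheses directly is the idea behind Occam's razor bounds [Valiant, 1984, Blumer et al., 1987]. Applying Markov's inequality to an exponential is the Cramér–Chernoff method [Chernoff, 1952], which also underlies Hoeffding's inequality. Mehta and Williamson [2014], among others, apply that method to the excess loss of a bad hypothesis, with some slack, in their study of fast rates. Our second step is an elementary case of this strategy. Moving the centers of a cover into the covered set, at the cost of doubling the radius, is also standard. Our contribution is the shorter proof, and we claim none of these techniques as new.

## 3 Game Theory Preliminaries

**Normal-form games.** Fix players $N=\{1,\dots,n\}$ and finite action sets $A_1,\dots,A_n$, and write $A=\prod_i A_i$. A game is a tuple $u=(u_1,\dots,u_n)$ of utilities $u_i:A\to[0,1]$.

A mixed profile $\sigma=(\sigma_1,\dots,\sigma_n)$ consists of a distribution $\sigma_i\in\Delta A_i$ for each player. We write $a\sim\sigma$ when the actions $a_i\sim\sigma_i$ are drawn independently, and set $u_i(\sigma)=\mathbb E_{a\sim\sigma}[u_i(a)]$. The subscript $-i$ omits player $i$. The distance between two profiles is

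$$
\|\sigma-\sigma'\|_1=\sum_{j\in N}\|\sigma_j-\sigma_j'\|_1=\sum_{j\in N}\sum_{a_j\in A_j}|\sigma_j(a_j)-\sigma'_j(a_j)|.
$$

**Approximate equilibria.** A profile $\sigma$ is an $\epsilon$-NE if $u_i(b,\sigma_{-i})-u_i(\sigma)\le\epsilon$ for all $i\in N$ and $b\in A_i$. An NE is the case $\epsilon=0$.

## 4 Learning Framework

We work in the model of Duan et al. [2021]. Let $\mathcal U$ be the set of all games on $(N,A)$. An *NE approximator* is a measurable map $h:\mathcal U\to\prod_i\Delta A_i$, and a *hypothesis class* $\mathcal H$ is a nonempty set of approximators. The training set $S=(u^{(1)},\dots,u^{(m)})$ consists of independent draws from an arbitrary distribution $\mathcal D$ on $\mathcal U$.

The loss of a profile is the least $\epsilon$ for which it is an $\epsilon$-NE.

**Definition 4.1** (Nash approximation loss). For a profile $\sigma$ and a game $u$, let

$$
\operatorname{NashApr}(\sigma,u)=\max_{i\in N,\ b\in A_i}\big[u_i(b,\sigma_{-i})-u_i(\sigma)\big].
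$$

The loss lies in $[0,1]$, since utilities do and a best pure response is at least as good as $\sigma_i$. We abbreviate $\ell_h(u)=\operatorname{NashApr}(h(u),u)$. The *true risk* and the *empirical risk* of $h$ are

$$
L_{\mathcal D}(h)=\mathbb E_{u\sim\mathcal D}[\ell_h(u)],\qquad L_S(h)=\frac1m\sum_{k=1}^m\ell_h(u^{(k)}).
$$

Finally, $\mathrm{ERM}_{\mathcal H}(S)$ denotes any minimizer of $L_S$ over $\mathcal H$.

## 5 Theoretical Learnability Results

We begin with the only property of games that we need. We then introduce covering numbers and record a generalization bound, and we finish with the main theorem. The proofs are in Appendix A.

### 5.1 Lipschitz Property of the Loss

**Lemma 5.1.** *For every game $u$ and all profiles $\sigma,\sigma'$,*

$$
|\operatorname{NashApr}(\sigma,u)-\operatorname{NashApr}(\sigma',u)|\le\|\sigma-\sigma'\|_1 .
$$

*Remark 5.2.* The constant $1$ is optimal. Take two players with actions $\{0,1\}$ and utilities $u_1(a)=\mathbf 1[a_1=a_2]$ and $u_2=0$. Let the first play $0$, and let the second play $1$ with probability $p\ge1/2$. The loss is $2p-1$, while the profiles for $p$ and $p'$ are at distance $2|p-p'|$.

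### 5.2 Covering Numbers and Generalization

**Definition 5.3** (Covering number). For approximators $h,g$, let $\|h-g\|_{\infty,1}=\sup_{u\in\mathcal U}\|h(u)-g(u)\|_1$. The covering number $\mathcal N_{\infty,1}(\mathcal H,r)$ is the least number of closed balls of radius $r$ in this distance whose union contains $\mathcal H$. The centers are approximators that need not belong to $\mathcal H$.

By Lemma 5.1, approximators within distance $r$ have losses within $r$ on every game. Their empirical risks are therefore within $r$, and so are their true risks.

The next result is not used for the main theorem. It shows that the same elementary tools also give the other two statistical theorems of Duan et al. [2021].

**Theorem 5.4** (Generalization). *Let $\epsilon,\delta\in(0,1)$, and put $\Delta_m=\inf_{r>0}\big\{\sqrt{2\ln\mathcal N_{\infty,1}(\mathcal H,r)/m}+2r\big\}$. Each of the following holds with probability at least $1-\delta$.*

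1. *Every $h\in\mathcal H$ satisfies $L_{\mathcal D}(h)-L_S(h)\le\Delta_m+2\sqrt{2\ln(4/\delta)/m}$.*
2. *Every $h\in\mathcal H$ satisfies $|L_{\mathcal D}(h)-L_S(h)|\le\epsilon$, provided that $m\ge\frac3{\epsilon^2}\big(\ln\frac2\delta+\ln\mathcal N_{\infty,1}(\mathcal H,\frac\epsilon6)\big)$.*

The first part halves the bound of their Theorem 5.7 and needs no Rademacher complexity. The second is their Theorem 5.11 with $3$ in place of $9/2$.

### 5.3 Agnostic PAC Learnability

As in Duan et al. [2021], the following assumption serves only to make the sample size polynomial.

**Assumption 5.5.** The quantity $\ln\mathcal N_{\infty,1}(\mathcal H,r)$ is bounded by a polynomial in $1/r$.

**Theorem 5.6** (Main theorem). *Let $\mathcal H$ be any hypothesis class, $\mathcal D$ any distribution on $\mathcal U$, and $\epsilon,\delta\in(0,1)$. If*

$$
m\ \ge\ \frac9{\epsilon^2}\Big(\ln\frac1\delta+\ln\mathcal N_{\infty,1}\big(\mathcal H,\tfrac\epsilon6\big)\Big), \tag{2}
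$$

*then, with probability at least $1-\delta$,*

$$
L_{\mathcal D}(\mathrm{ERM}_{\mathcal H}(S))\le\min_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon .
$$

*Under Assumption 5.5, the right side of (2) is bounded by a polynomial in $1/\epsilon$ and $\ln(1/\delta)$.*

Since (1) implies (2), this contains Theorem 5.12 of Duan et al. [2021] exactly as it is stated there.

*Remark 5.7.* The original proof invokes uniform convergence at accuracy $\epsilon/2$. As written, it therefore gives (1) with covering radius $\epsilon/12$, although the statement has $\epsilon/6$. This does not affect the qualitative conclusion of that paper. Our proof reaches the stated radius.

## 6 Conclusion

We have derived the agnostic PAC learnability of NE approximators from one observation about deviation gains and one use of Markov's inequality. The argument removes uniform convergence as an intermediate theorem and lowers the sample size. Games enter only through Lemma 5.1, so the proof applies unchanged to any equilibrium loss that is 1-Lipschitz and takes values in $[0,1]$.

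## A Proofs

Besides Markov's inequality, we use only

$$
1+x\le e^x\le1+x+x^2\qquad(|x|\le1). \tag{3}
$$

The upper bound follows from the power series, because $\sum_{k\ge2}1/k!<1$.

### A.1 Proof of Lemma 5.1

**Lemma 5.1** (restated). *$\operatorname{NashApr}(\cdot,u)$ is 1-Lipschitz with respect to $\|\cdot\|_1$.*

*Proof.* Write

$$
\operatorname{NashApr}(\sigma,u)=\max_{i\in N,\ b\in A_i}\ \mathbb E_{a\sim\sigma}\big[u_i(b,a_{-i})-u_i(a)\big].
$$

The bracket lies in $[-1,1]$. So for any player $j$, including $j=i$, each expectation is a linear form in $\sigma_j$ with coefficients in $[-1,1]$ when $\sigma_{-j}$ is held fixed. Replacing $\sigma_j$ by $\sigma_j'$ thus changes each expectation, and hence their maximum, by at most $\|\sigma_j-\sigma'_j\|_1$. Make this replacement for $j=1,\dots,n$ in turn and add the changes. ∎

### A.2 Proof of Theorem 5.4

This subsection is not needed for Theorem 5.6.

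*Proof.* Let $r,t>0$, and suppose that $K=\mathcal N_{\infty,1}(\mathcal H,r)$ is finite. We claim that, for each sign $s\in\{-1,1\}$,

$$
\mathbb P\big[\exists h\in\mathcal H:\ s\,(L_{\mathcal D}(h)-L_S(h))>2r+t\big]\le Ke^{-3mt^2/4}. \tag{4}
$$

The event is empty if $t>1$, so let $t\le1$. For each of the $K$ centers $g$, the variable $Y_g=s\,(L_{\mathcal D}(g)-\ell_g(u))$ lies in $[-1,1]$ and has mean zero and variance at most $1/4$. By (3), $\mathbb E[e^{tY_g}]\le e^{t^2/4}$. By independence, $\sum_g e^{tms(L_{\mathcal D}(g)-L_S(g))}$ has mean at most $Ke^{mt^2/4}$. On the event in (4), Lemma 5.1 shows that one of its terms exceeds $e^{mt^2}$. Markov's inequality proves (4).

For the first part, we may assume $\Delta_m<\infty$. Put $c=\sqrt{2\ln(4/\delta)/m}$, choose $r$ with $\sqrt{2\ln K/m}+2r\le\Delta_m+c$, and take $t=\sqrt{2\ln K/m}+c$. Then $2r+t\le\Delta_m+2c$ and $3mt^2/4\ge\ln(K/\delta)$, so (4) with $s=1$ gives the result.

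For the second part, take $r=\epsilon/6$ and $t=2\epsilon/3$. The two signs together have failure probability at most $2Ke^{-m\epsilon^2/3}\le\delta$. ∎

### A.3 Proof of Theorem 5.6

**Theorem 5.6** (restated). *If (2) holds, then $L_{\mathcal D}(\mathrm{ERM}_{\mathcal H}(S))\le\min_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon$ with probability at least $1-\delta$. Under Assumption 5.5, the required sample size is polynomially bounded.*

*Proof.* Let $\lambda=\epsilon/3$ and $K=\mathcal N_{\infty,1}(\mathcal H,\lambda/2)$, and let $h^*$ minimize $L_{\mathcal D}$ over $\mathcal H$. Call $h\in\mathcal H$ *bad* if $L_{\mathcal D}(h)>L_{\mathcal D}(h^*)+3\lambda$. Before drawing $S$, cover $\mathcal H$ by $K$ balls of radius $\lambda/2$, and pick one bad approximator from each ball that contains one. The resulting set $G$ has at most $K$ elements, and every bad approximator is within distance $\lambda$ of one of them.

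For $g\in G$, the difference $\ell_g-\ell_{h^*}$ lies in $[-1,1]$ and has mean greater than $3\lambda$. By (3),

$$
\mathbb E_{u\sim\mathcal D}\big[e^{-\lambda(\ell_g(u)-\ell_{h^*}(u))}\big]\le1-3\lambda^2+\lambda^2\le e^{-2\lambda^2}.
$$

Since the training games are independent, the total weight

$$
W=\sum_{g\in G}e^{-\lambda m\,(L_S(g)-L_S(h^*))}\qquad\text{satisfies}\qquad \mathbb E[W]\le Ke^{-2m\lambda^2}.
$$

Suppose that an empirical risk minimizer $h$ is bad, and take $g\in G$ within distance $\lambda$ of it. Lemma 5.1 gives $L_S(g)\le L_S(h)+\lambda\le L_S(h^*)+\lambda$, so $W\ge e^{-m\lambda^2}$. By Markov's inequality and (2),

$$
\mathbb P\big[W\ge e^{-m\lambda^2}\big]\le Ke^{-m\lambda^2}=Ke^{-m\epsilon^2/9}\le\delta .
$$

The polynomial bound is Assumption 5.5 at $r=\epsilon/6$. ∎

*Remark A.1.* If the minimum of $L_{\mathcal D}$ is not attained, the theorem holds with the infimum. Define the bad approximators using the infimum, and choose $G$ first. As $G$ is finite, some $h^*\in\mathcal H$ satisfies $L_{\mathcal D}(g)>L_{\mathcal D}(h^*)+3\lambda$ for all $g\in G$. The rest of the proof is unchanged.
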